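# A SHARP HELLY–JUNG INEQUALITY FOR THE SMALLEST INTERSECTING BALL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The *smallest intersecting ball* of finitely many convex sets is a ball of least radius $r$ that meets each of them. In $\mathbb R^m$ this radius is determined by $m+1$ of the sets. We find exactly how much can be lost by examining only $k$ sets at a time. If every $k$ sets are met by a Euclidean ball of radius $\rho$, and each set lies in a ball of radius $R$, then
$$r\le \sqrt{\frac{km}{(k-1)(m+1)}}\;\rho+\sqrt{\frac{m+1-k}{(k-1)(m+1)}}\;R,\qquad 2\le k\le m+1 .$$
The bound is attained for all values of $m,k,\rho,R$, and it contains the theorems of Helly, Jung and Henk. We deduce a sharp Jung theorem for convex sets and the exact size of core-sets. We also find the sharp inequality over all norms.

**Key words.** Convex analysis, smallest intersecting ball problem, Jung's theorem, Helly's theorem, core-sets.

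## 1. Introduction and Problem Formulation

The smallest ball enclosing a finite set $P$ in Euclidean space $\mathbb R^m$ can be estimated from small subsets of $P$. If every $k$ points of $P$ lie in a ball of radius $\rho$, where $2\le k\le m+1$, then $P$ lies in a ball of radius
$$\sqrt{\frac{km}{(k-1)(m+1)}}\;\rho. \tag{1.1}$$
For $k=2$ this is Jung's theorem [9]. The general case is due to Henk [6], in the form given by Brandenberg and König [4, Proposition 3.6]. For arbitrary norms, see [3, 4].

Nam, Nguyen and Salinas [10] replaced the points by convex *target sets* and asked for the smallest ball that meets them all. Their theoretical analysis ends with two results. The first is that $m+1$ targets suffice to determine such a ball. The second is a Jung-type estimate for targets that are balls. This suggests a question: *for arbitrary convex targets, how well do subfamilies of $k<m+1$ sets determine the optimal radius?*

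Some bound on the size of the targets is needed. For example, the sides of a triangle meet in pairs, but its inradius can be arbitrarily large. Our standing assumptions are therefore the following.

*$X$ is a real reflexive Banach space, and $\Omega_1,\ldots,\Omega_n$, $n>1$, are nonempty closed bounded convex subsets of $X$. Balls of radius zero are allowed.*

For a nonempty set $S\subset\{1,\ldots,n\}$, put
$$r(S)=\min_{x\in X}\max_{i\in S}d(x;\Omega_i),$$
and define
$$r=r(\{1,\ldots,n\}),\qquad \rho_k=\max_{|S|\le k}r(S),\qquad \ell=\min\{n,\dim X+1\}.$$
Let $R$ be the largest circumradius of a target and $\Delta$ the largest diameter of a target. The number $\delta=2\rho_2$ is the largest distance between two targets.

Our main result is that, in a Hilbert space and for $2\le k\le\ell$,
$$r\le A\rho_k+BR,\qquad A=\sqrt{\frac{k(\ell-1)}{(k-1)\ell}},\qquad B=\sqrt{\frac{\ell-k}{(k-1)\ell}}, \tag{1.2}$$
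and that for $k<\ell$ equality occurs with any prescribed values of $\rho_k$ and $R$. The case $R=0$ gives (1.1), and the case $k=m+1$ gives Helly's theorem.

The closest earlier result for general convex sets is the no-dimension Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1, Theorem 5.1]. It says that if every $j$ of $N$ convex sets have a common point in one fixed unit ball, then some point is within $\sqrt{(N-j)/(j(N-1))}$ of all the sets. Apply it with $j=k-1$ to the $\rho_k$-neighborhoods of $\ell$ targets that determine $r$, using a ball of radius $\rho_k+R$ around one target. This gives
$$r\le\rho_k+\sqrt{\frac{\ell-k+1}{(k-1)(\ell-1)}}\;(\rho_k+R).$$
Inequality (1.2) lowers both coefficients to their optimal values. As $\ell\to\infty$, the two coefficients of $R$ have the same limit, while that of $\rho_k$ drops from $1+(k-1)^{-1/2}$ to $\sqrt{k/(k-1)}$. One can also apply (1.1) to the circumcenters of the targets, but this gives only $r\le A(\rho_k+R)$. Banach space versions of the no-dimension theorem are studied by Ivanov [7] and by Ivanov and Kadets [8].

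Section 2 contains an optimality condition and a sampling lemma. Section 3 proves (1.2), examines equality, and treats estimates in terms of $\Delta$. There the regular simplex turns out not to be always extremal. Section 4 gives the sharp estimate over all norms, followed by dimension-free estimates for the $p$-norms and the "max" norm.

## 2. Tools of Convex Analysis

We begin with the optimality condition of [10, Section 3], in the form we need.

**Proposition 2.1.**

(i) *Let $w_i\in X^*$, $i\in S$, have sum zero, and suppose that $\langle w_i,\omega\rangle\ge t_i$ for all $\omega\in\Omega_i$. Then $r(S)\sum_{i\in S}\|w_i\|\ge\sum_{i\in S}t_i$.*

(ii) *Let $r>0$, and let $\bar x$ be the center of a smallest intersecting ball. Then there are an index set $J$ with $|J|\le\ell$, unit vectors $u_i\in X^*$ and numbers $\lambda_i>0$, $i\in J$, such that*
$$\sum_{i\in J}\lambda_i=1,\qquad\sum_{i\in J}\lambda_iu_i=0,\qquad\langle u_i,\omega-\bar x\rangle\ge r\quad\text{for all }\omega\in\Omega_i. \tag{2.1}$$
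*Moreover, $r(J)=r$.*

**Proof:** For (i), choose $x\in X$ and $\omega_i\in\Omega_i$ with $\|\omega_i-x\|\le r(S)$. Then
$$\sum t_i\le\sum\langle w_i,\omega_i-x\rangle\le r(S)\sum\|w_i\|.$$

For (ii), the Fermat rule and the subdifferential formula for a maximum show that $0$ lies in the convex hull of the sets $\partial d(\bar x;\Omega_i)$ with $d(\bar x;\Omega_i)=r$. These sets are convex. Using Carathéodory's theorem when $\dim X<\infty$, we can therefore write $0$ as a positive convex combination of at most $\ell$ subgradients $-u_i\in\partial d(\bar x;\Omega_i)$ with distinct indices.

The subgradient inequality gives the last condition in (2.1). We have $\|u_i\|\le1$ because distance functions are 1-Lipschitz. Taking for $\omega$ a point nearest to $\bar x$ shows that $\|u_i\|=1$. Finally, (i) gives $r(J)\ge r$. $\square$

We will replace the multiplier $\lambda$ by a random multiplier with at most $k$ nonzero entries. This requires a matrix inequality. Its proof combines a classical observation on almost copositive matrices [5] with the eigenvalue estimate for locally positive semidefinite matrices of Blekherman, Dey, Shu and Sun [2].

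**Lemma 2.2.** *Let $N\ge3$, and let $M\neq0$ be a symmetric $N\times N$ matrix such that $Q(w)=w^TMw$ is nonnegative on the boundary of the orthant $\mathbb R^N_+$. Then every Euclidean unit vector $v$ with positive entries satisfies*
$$Q(v)+\frac{\operatorname{tr}M}{N(N-2)}\ge0.$$
*The inequality is strict unless all entries of $v$ are equal.*

**Proof:** Suppose first that $Q\ge0$ on the whole orthant. Then both terms are nonnegative. If both vanish, then $v$ is a local minimizer of $Q$, so $M$ is positive semidefinite with trace zero. This contradicts $M\ne0$.

Now suppose that $Q(y)<0$ for some $y$ in the open orthant. Let $Q(w)<0$, and choose the sign of $w$ so that $y^TMw\le0$. Then $Q<0$ on the segment $[y,w]$. This segment therefore misses the boundary of the orthant, and $w$ has positive entries. Hence $Q\ge0$ at every vector with a zero entry. In particular, the principal minors of order $N-1$ are nonnegative.

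Let $-\mu<0$ be the least eigenvalue of $M$, with eigenvector $w_1$. The other eigenvalues $\mu_2,\ldots,\mu_N$ are positive. Otherwise there would be an eigenvector $w_2\perp w_1$ with $Q(w_1+tw_2)<0$ for all $t$, and some $t$ would produce a zero entry.

The sum of the principal minors of order $N-1$ equals
$$\mu_2\cdots\mu_N\Big(1-\mu\sum_{j\ge2}\mu_j^{-1}\Big).$$
It follows that
$$\sum_{j\ge2}\mu_j\ge\frac{(N-1)^2}{\sum_{j\ge2}\mu_j^{-1}}\ge(N-1)^2\mu .$$
Thus $\operatorname{tr}M\ge N(N-2)\mu$. Since $Q(v)\ge-\mu$, the inequality follows.

If equality holds, then $Mv=-\mu v$, every $\mu_j$ equals $(N-1)\mu$, and all the above minors vanish. So
$$M^{-1}=\frac{I-Nvv^T}{(N-1)\mu}$$
has zero diagonal, which means that $v_i^2=1/N$ for all $i$. $\square$

For $2\le k\le N$, put
$$\gamma_{N,k}=\frac{N-k}{k(N-1)}.$$
This number increases strictly with $N$ and tends to $1/k$.

When $k$ divides $N$, the first assertion of the next lemma is realized by the sampling scheme of Rao, Hartley and Cochran [12]. Unbiased sparsification is also studied by Wang and Li [13], who use the same passage between matrix factorizations and probability laws. We need the lemma only as a tool and claim no priority for it.

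**Lemma 2.3.** *Let $2\le k<N$, and let $\lambda\in\mathbb R^N$ be a probability vector. There is a random probability vector $\nu$, taking finitely many values and having at most $k$ nonzero entries, such that*
$$\mathbf E\,\nu\nu^T=(1-\gamma)\lambda\lambda^T+\gamma\operatorname{diag}\lambda \tag{2.2}$$
*with $\gamma=\gamma_{N,k}$. If the entries of $\lambda$ are positive and not all equal, the same holds with some $\gamma\in(0,\gamma_{N,k})$.*

**Proof:** First let $k=N-1$. Let $\mathcal C$ be the set of finite sums of matrices $ww^T$ with $w$ on the boundary of $\mathbb R^N_+$. This convex cone is closed, because it is generated by a compact set of matrices of trace one. Its dual cone consists of zero and the matrices $M$ of Lemma 2.2.

Put $v_i=\sqrt{\lambda_i}$ and $c=1/(N(N-2))$. Lemma 2.2 and the bipolar theorem give
$$vv^T+cI\in\mathcal C$$
when $\lambda$ is positive, and hence for all $\lambda$ by closedness. If $\lambda$ is positive and not uniform, the inequality of Lemma 2.2 is strict on the compact unit sphere of the dual cone. In that case $c$ can be decreased slightly.

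Multiplying on both sides by $\operatorname{diag}v$ preserves $\mathcal C$. After normalizing the nonzero factors, we obtain
$$\frac{\lambda\lambda^T+c\operatorname{diag}\lambda}{1+c}=\sum_t\pi_t\,\nu^{(t)}(\nu^{(t)})^T,$$
where $\pi_t>0$ and each $\nu^{(t)}$ is a probability vector with a zero entry. Summing all entries gives $\sum_t\pi_t=1$. This is (2.2) with $\gamma=c/(1+c)$, which equals $(N-1)^{-2}=\gamma_{N,N-1}$ for the original value of $c$.

For smaller $k$ we repeat the construction. Multiplying (2.2) by the vector of ones shows that $\mathbf E\nu=\lambda$. If $\nu$ is supported on $s\geq 3$ coordinates, apply the case just proved to $\nu$ on these coordinates. The resulting vector $\nu'$ has at most $s-1$ nonzero entries, and
$$\mathbf E[\nu'\nu'^T\mid\nu]=\Big(1-\frac1{(s-1)^2}\Big)\nu\nu^T+\frac{\operatorname{diag}\nu}{(s-1)^2}.$$
So $\nu'$ satisfies (2.2) with $1-\gamma$ multiplied by $1-(s-1)^{-2}$. Both assertions now follow from
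$$\prod_{s=k+1}^N\Big(1-\frac1{(s-1)^2}\Big)=\frac{N(k-1)}{k(N-1)}=1-\gamma_{N,k}.\qquad\square$$

## 3. Radius Estimates in Hilbert Spaces

In this section $X$ is a Hilbert space, identified with its dual. We first prove the main inequality. Sampling the multipliers is in the spirit of Maurey's empirical method; compare [1, 7]. The exact identity (2.2) lets us insert the center of each subfamily's ball and the circumcenter of each target into a single equation.

**Theorem 3.1.** *For $2\le k\le\ell$,*
$$r\le\sqrt{\frac{k(\ell-1)}{(k-1)\ell}}\;\rho_k+\sqrt{\frac{\ell-k}{(k-1)\ell}}\;R. \tag{3.1}$$
*If $k<\ell$, $r>0$ and equality holds, then every smallest intersecting ball touches $\ell$ of the targets at the vertices of a regular simplex concentric with the ball.*

**Proof:** Define
$$F(\gamma)=\frac{\rho_k+R\sqrt\gamma}{\sqrt{1-\gamma}},\qquad0\le\gamma<1.$$
This function is nondecreasing, and the right-hand side of (3.1) is $F(\gamma_{\ell,k})$.

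We may assume that $r>0$, and that $\bar x=0$ and $J=\{1,\ldots,N\}$ in Proposition 2.1(ii). If $N\le k$, then $r=\rho_k=F(0)$ and (3.1) holds. Suppose that $N>k$, and let $\nu$ be any random vector as in Lemma 2.3, with parameter $\gamma$.

For each value of $\nu$, choose a point $q$ and points $\omega_i\in\Omega_i$ such that $\|\omega_i-q\|\le\rho_k$ whenever $\nu_i>0$. Let $c_i$ be the circumcenter of $\Omega_i$, which does not depend on $\nu$. Put
$$f=\sum_i\nu_iu_i,\qquad s_i=\langle f,u_i\rangle,\qquad g_i=f-s_iu_i .$$
Since $\sum_j\lambda_ju_j=0$, identity (2.2) gives $\mathbf E[\nu_if]=\gamma\lambda_iu_i$. Taking the components along $u_i$ and orthogonal to $u_i$, we get
$$\mathbf E[\nu_is_i]=\gamma\lambda_i,\qquad\mathbf E[\nu_ig_i]=0. \tag{3.2}$$

Write $\mathbf E^*Z_i=\mathbf E\sum_i\nu_iZ_i$. This is the expectation for a probability law on pairs $(\nu,i)$. By (3.2), $\mathbf E\|f\|^2=\mathbf E^*s_i=\gamma$. Hence
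$$\mathbf E^*\|u_i-f\|^2=1-\gamma,\qquad\mathbf E^*\|g_i\|^2=\gamma-\mathbf E^*s_i^2\le\gamma-\gamma^2. \tag{3.3}$$

Now $1-s_i\ge0$, $\langle u_i,\omega_i\rangle\ge r$, and $(1-s_i)u_i=(u_i-f)+g_i$. Therefore
$$\begin{aligned}(1-\gamma)r&\le\mathbf E^*\big[(1-s_i)\langle u_i,\omega_i\rangle\big]\\&=\mathbf E^*\langle u_i-f,\omega_i-q\rangle+\mathbf E^*\langle g_i,\omega_i-c_i\rangle\\&\le\rho_k\,\mathbf E^*\|u_i-f\|+R\,\mathbf E^*\|g_i\|\\&\le\rho_k\sqrt{1-\gamma}+R\sqrt{\gamma(1-\gamma)}.\end{aligned} \tag{3.4}$$
In the second line, $q$ may be inserted because $\sum_i\nu_i(u_i-f)=0$ for each value of $\nu$, and $c_i$ may be inserted by (3.2). The last line uses (3.3) and the Cauchy–Schwarz inequality. We conclude that
$$r\le F(\gamma)\le F(\gamma_{N,k})\le F(\gamma_{\ell,k}),$$
which proves (3.1).

Suppose now that equality holds, with $k<\ell$ and $r>0$. Then $\rho_k$ and $R$ are not both zero, so $F$ is strictly increasing. Hence $N=\ell$, and $\lambda$ is uniform by the last assertion of Lemma 2.3.

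We may thus repeat the argument with $\nu$ equal to the uniform distribution on a uniformly chosen $k$-element set $S\subset J$. Indeed,
$$\mathbf E\nu_i^2=\frac1{k\ell},\qquad \mathbf E\nu_i\nu_j=\frac{k-1}{k\ell(\ell-1)}\quad(i\ne j),$$
which is (2.2) with $\gamma=\gamma_{\ell,k}$. Every step of (3.4) must then be an equality.

We claim that $s_i=\gamma$ whenever $i\in S$. If $R>0$, this follows from $\mathbf E^*s_i^2=\gamma^2$. If $\rho_k>0$, equality in the Cauchy–Schwarz inequality gives $\|u_i-f\|^2=1-\gamma$ for all $i\in S$. Averaging over $i\in S$ gives $\|f\|^2=\gamma$, and the claim follows again.

So $\sum_{j\in S}\langle u_i,u_j\rangle$ is the same for all $k$-element sets $S\ni i$. Since $2\le k<\ell$, exchanging one element of $S$ shows that $\langle u_i,u_j\rangle$ does not depend on $j\ne i$. As $\sum_ju_j=0$, it equals $-1/(\ell-1)$. By (2.1), the ball meets $\Omega_i$ only at $ru_i$. These points form the required simplex. $\square$

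The following family shows that (3.1) is sharp for every choice of the parameters.

**Example 3.2.** Let $2\le k<\ell$ and $X=H=\{x\in\mathbb R^\ell:\sum_jx_j=0\}$. Put
$$a_i=e_i-\frac1\ell(1,\ldots,1),\qquad a_S=\sum_{i\in S}a_i.$$
For $\alpha,\beta\ge0$ define
$$\Omega_i=\operatorname{co}\{\alpha a_i+\beta a_S:\ i\in S,\ |S|=k\},\qquad i=1,\ldots,\ell. \tag{3.5}$$
The $i$th coordinate $\langle a_i,\cdot\rangle$ is constant on $\Omega_i$, with value $((\ell-1)\alpha+(\ell-k)\beta)/\ell$. Since $\|a_i\|^2=(\ell-1)/\ell$, Proposition 2.1(i) gives
$$r\ge\frac{(\ell-1)\alpha+(\ell-k)\beta}{\sqrt{\ell(\ell-1)}}. \tag{3.6}$$
For fixed $S$, the points $\alpha a_i+\beta a_S$, $i\in S$, are at distance $\rho_0=\alpha\sqrt{(k-1)/k}$ from their centroid. For fixed $i$, the generating points of $\Omega_i$ are at distance $R_0=\beta\sqrt{(k-1)(\ell-k)/(\ell-1)}$ from their centroid. Thus $\rho_k\le\rho_0$ and $R\le R_0$.

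The right-hand side of (3.6) equals $A\rho_0+BR_0$. Theorem 3.1 therefore forces $\rho_k=\rho_0$, $R=R_0$, and equality in (3.1) and (3.6). The numbers $\rho_0,R_0\ge0$ are arbitrary. We also note that
$$\Delta=\beta\sqrt{2\min\{k-1,\ell-k\}}. \tag{3.7}$$

A subfamily whose optimal radius is close to $r$ is called a *core-set*. We can now find the exact dimension-free size of core-sets.

**Corollary 3.3.** *Let $\theta\ge0$ and $0<\eta<1$. The least $k$ such that $\rho_k\ge\eta r$ for all families in Hilbert spaces with $R\le\theta r$ is*
$$\left\lceil\left(\frac{\eta\theta+\sqrt{\theta^2+1-\eta^2}}{1-\eta^2}\right)^{2}\right\rceil.$$

**Proof:** The function $h(t)=\sqrt{1-1/t}-\theta/\sqrt t$ is strictly increasing on $[1,\infty)$. It equals $\eta$ at the number $t_0>1$ inside the ceiling.

For $k\ge2$, Theorem 3.1 gives $r\le F(1/k)$; when $k>\ell$, use $r=\rho_k$. Hence $\rho_k\ge h(k)r$, and every $k\ge t_0$ has the stated property.

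If $2\le k<t_0$, choose $\rho_0\geq0$ with $h(k)<\rho_0<\eta$, and let $R_0=\theta$. For large $\ell$, Example 3.2 has $r>1$, so $R\le\theta r$ and $\rho_k<\eta r$. The value $k=1$ fails because $\rho_1=0$. $\square$

For $\theta=0$ and $\eta=1/(1+\varepsilon)$, this is the size $\lceil1/(2\varepsilon+\varepsilon^2)\rceil+1$ found for points in [4, Theorem 1.3]. For fixed $\theta>0$, it is asymptotic to $\theta^2/\varepsilon^2$ as $\varepsilon\to0$.

**Remark 3.4.** Targets that are balls, as in the estimate of [10], satisfy the stronger bound
$$r\le A\rho_k+(A-1)R.$$
Indeed, let $r>0$ and $\bar x=0$. For $i\in J$, the ball $\Omega_i$ lies in the ball of radius $R$ centered at $(r+R)u_i$. These centers have circumradius $r+R$, and any $k$ of them lie in a ball of radius $\rho_k+R$. Theorem 3.1 for points gives $r+R\le A(\rho_k+R)$. For large $\ell$, the coefficient $A-1$ has order $1/k$, whereas $B$ has order $1/\sqrt k$.

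We next measure the targets by their diameters.

**Corollary 3.5.** *For $2\le k<\ell$,*
$$r\le A\rho_k+B\sqrt{\frac{\ell-2}{2(\ell-1)}}\;\Delta. \tag{3.8}$$
*If $k=2$ or $k=\ell-1$, equality occurs for all values of $\rho_k$ and $\Delta$. In particular, every family in $\mathbb R^m$ satisfies the sharp inequality*
$$r\le\frac{m\,\delta+(m-1)\,\Delta}{\sqrt{2m(m+1)}}. \tag{3.9}$$

**Proof:** In the proof of Theorem 3.1, the vector $g_i$ always lies in the subspace
$$E_i=\operatorname{span}\{u_j:j\in J\}\cap u_i^\perp,$$
whose dimension is at most $\ell-2$. By Jung's theorem, the orthogonal projection of $\Omega_i$ onto $E_i$ lies in a ball of radius $R'=\Delta\sqrt{(\ell-2)/(2(\ell-1))}$. Take $c_i$ to be the center of that ball. Then (3.4) holds with $R'$ in place of $R$, which proves (3.8).

By (3.7), the family of Example 3.2 satisfies
$$r=A\rho_k+B\sqrt{\frac{\max\{k-1,\ell-k\}}{2(\ell-1)}}\;\Delta. \tag{3.10}$$
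This gives equality in (3.8) for $k=2$ and $k=\ell-1$.

For $k=2$, both coefficients in (3.8) increase with $\ell$, and the inequality remains true for $\ell=2$, where $r=\delta/2$. Since $\ell\le m+1$, we obtain (3.9). $\square$

Thus the diameter problem is completely solved in dimensions two and three. In general, (3.10) shows that the coefficient of $\Delta$ in (3.8) is within a factor $\sqrt2$ of the best one. It is asymptotically optimal when $\min\{k,\ell-k\}=o(\ell)$.

One might expect (3.10) to be the worst case for every $k$. The next example shows that it is not.

**Example 3.6.** Let $\ell=2k$. Let $d_j=5/4$ for $k$ of the indices $j\in\{1,\ldots,\ell\}$, and $d_j=3/4$ for the others. For each $\sigma\in\{-1,1\}^\ell$ with sum zero, define $\mu_\sigma\in\mathbb R$ and $z^\sigma\in\mathbb R^\ell$ by
$$\mu_\sigma=\frac1\ell\sum_j\sigma_j(d_j-1),\qquad z^\sigma_j=\frac{\sigma_j(d_j+\mu_\sigma)}{\sqrt{d_j}}.$$
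The vectors
$$w_i=\sqrt{d_i}\,e_i-\frac1\ell\sum_j\sqrt{d_j}\,e_j$$
have sum zero and span a space $X$ of dimension $\ell-1$. Let $\Omega_i$ be the orthogonal projection of $\operatorname{co}\{z^\sigma:\sigma_i=1\}$ onto $X$. Any $k$ of these sets have a common point, so $\rho_k=0$.

We first bound $\Delta$. Suppose that $\sigma$ and $\tau$ agree in $t\ell$ coordinates. Then
$$|\mu_\sigma+\mu_\tau|\le t/2,\qquad|\mu_\sigma-\mu_\tau|\le(1-t)/2.$$
Hence $(z_j^\sigma-z_j^\tau)^2$ is at most $(1-t)^2/3$ where the signs agree, and at most $4d_j+2t+t^2/3$ where they differ. The sum of $d_j$ over the latter coordinates is at most $\ell(1-3t/4)$. Therefore
$$\frac1\ell\|z^\sigma-z^\tau\|^2\le4-3t+\frac73\,t(1-t)\le4,$$
and $\Delta^2\le4\ell$.

Next, $\langle w_i,z^\sigma\rangle=d_i$ whenever $\sigma_i=1$. Proposition 2.1(i) gives $r\ge\ell/\sum_i\|w_i\|$. Put $b=(\ell-2)/(4(\ell-1))$. Then $\|w_i\|^2=\frac{\ell-1}{\ell}(1\pm b)$, with each sign occurring $k$ times, so
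$$\Big(\frac1\ell\sum_i\|w_i\|\Big)^2=\frac{\ell-1}\ell\cdot\frac{1+\sqrt{1-b^2}}2\le\frac{\ell-1}\ell\Big(1-\frac{b^2}4\Big).$$
It follows that
$$\frac{r^2}{\Delta^2}\ge\frac1{4(\ell-1)(1-b^2/4)}.$$
The corresponding value in (3.10) is $1/(4(\ell-1)(1-1/k))$. For $k\ge66$ we have $b^2/4>1/k$. The present family then beats the regular one, by a factor that stays bounded away from one as $k\to\infty$.

## 4. Radius Estimates for Non-Euclidean Norms

We now answer the same question over all norms. For points, the next theorem reduces to the bounds of Bohnenblust [3] and of Brandenberg and König [4, Theorem 4.1]. The extremal norm is the one used in [4, Lemma 4.5].

**Theorem 4.1.** *Under the standing assumptions, for $2\le k<\ell$,*
$$r\le\frac{\ell-1}\ell\min\Big\{2,\frac\ell{k-1}\Big\}\rho_k+\frac{\ell-k}\ell\min\Big\{\Delta,\frac{\ell R}{k-1},\frac{\ell R}{\ell-k}\Big\}. \tag{4.1}$$
*Conversely, let $\rho_0\ge0$ and $0\le\Delta_0\le2R_0$. Some family in a normed space of dimension $\ell-1$ has $\rho_k\le\rho_0$, $R\le R_0$, $\Delta\le\Delta_0$, and $r$ equal to the right-hand side of (4.1) evaluated at $\rho_0,R_0,\Delta_0$.*

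**Proof:** Assume that $r>0$ and $\bar x=0$. Enlarge the set $J$ of Proposition 2.1 to exactly $\ell$ indices. Put $w_j=\ell\lambda_ju_j$ for the original indices and $w_j=0$ for the new ones. The $w_j$ have sum zero and average norm one.

Consider arrays $v=(v_{S,i})$ of vectors in $X$, indexed by $i\in S\subset J$ with $|S|=k$. Let $x(v)$, $y(v)$ and $z(v)$ be the averages of $\langle w_j,v_{S,i}\rangle$ over the triples $(S,i,j)$ with, respectively,
$$j=i,\qquad j\in S\setminus\{i\},\qquad j\in J\setminus S.$$
In each average, $j$ is uniformly distributed on $J$. So all three numbers have absolute value at most $\max\|v_{S,i}\|$.

Since $\sum_j w_j=0$, these linear forms satisfy $x+(k-1)y+(\ell-k)z=0$. Consequently,
$$\ell x=(\ell-1)(x-y)+(\ell-k)(y-z), \tag{4.2}$$
$$(k-1)(x-y)=kx+(\ell-k)z, \tag{4.3}$$
$$(k-1)(y-z)=-x-(\ell-1)z,\qquad(\ell-k)(y-z)=x+(\ell-1)y. \tag{4.4}$$
Moreover, $x-y$ vanishes on arrays depending only on $S$, and $y-z$ vanishes on arrays depending only on $i$.

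Choose points $q_S$ and $\omega_{S,i}\in\Omega_i$ with $\|\omega_{S,i}-q_S\|\le\rho_k$, and let $c_i$ be a circumcenter of $\Omega_i$. By (2.1), $x(\omega)\ge r$. Evaluating $x-y$ on the array $(\omega_{S,i}-q_S)$, both directly and through (4.3), gives
$$(x-y)(\omega)\le\min\Big\{2,\frac\ell{k-1}\Big\}\rho_k.$$
Evaluating (4.4) on the array $(\omega_{S,i}-c_i)$ gives
$$(y-z)(\omega)\le\min\Big\{\frac{\ell R}{k-1},\frac{\ell R}{\ell-k}\Big\}.$$
Finally, $(y-z)(\omega)$ is the average, over pairs $i\ne j$, of the value of $w_j$ at a difference of two points of the convex set $\Omega_i$. It is therefore at most $\Delta$. Now (4.2) gives (4.1).

For the converse, equip the hyperplane $H$ of Example 3.2 with the "max" norm. Take the family (3.5) with
$$\alpha=\min\Big\{2,\frac\ell{k-1}\Big\}\rho_0,\qquad\beta=\min\Big\{\Delta_0,\frac{\ell R_0}{k-1},\frac{\ell R_0}{\ell-k}\Big\}.$$
Then $\Delta=\beta\le\Delta_0$. Proposition 2.1(i), applied to the coordinate functionals, gives
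$$r\ge\frac{(\ell-1)\alpha+(\ell-k)\beta}{\ell},$$
which is the required value. In view of (4.1), it remains to check that $\rho_k\le\rho_0$ and $R\le R_0$. For $i\in S$, write $[\xi,\eta,\zeta]$ for the vector with entry $\xi$ at $i$, entries $\eta$ on $S\setminus\{i\}$, and entries $\zeta$ elsewhere.

Subtracting from $\alpha a_i+\beta a_S$ a suitable multiple of $a_S$, independent of $i$, gives
$$\Big[\rho_0,\ \rho_0-\alpha,\ \frac{(k-1)\alpha-k\rho_0}{\ell-k}\Big].$$
This vector has norm at most $\rho_0$, because $\alpha\le2\rho_0$ and $(2k-\ell)\rho_0\le(k-1)\alpha\le\ell\rho_0$. Hence $\rho_k\le\rho_0$.

Subtracting instead a multiple of $a_i$, independent of $S$, gives
$$\big[-(k-1)\beta-(\ell-1)\zeta,\ \zeta+\beta,\ \zeta\big]$$
for any chosen $\zeta$. Let $\zeta$ run over the nonempty interval $[-R_0,R_0-\beta]$. The last two entries stay in $[-R_0,R_0]$. The first decreases from $(\ell-1)R_0-(k-1)\beta\ge-R_0$ to $(\ell-k)\beta-(\ell-1)R_0\le R_0$, so it lies in $[-R_0,R_0]$ for some $\zeta$. Hence $R\le R_0$. $\square$

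Letting $m\to\infty$ in (3.9) gives $r\le(\delta+\Delta)/\sqrt2$. This extends to the $p$-norms, including the "sum" norm, with $1/\sqrt2$ replaced by the Jung constant of $L_p$ found by Pichugov [11]. The interpolation step below is standard; see [14].

**Proposition 4.2.** *Let $X=\mathbb R^m$ with the $p$-norm, $1\le p<\infty$, and let $p'$ be the conjugate exponent. Then*
$$r\le C_p(\delta+\Delta),\qquad C_p=2^{-1/\max\{p,p'\}}.$$
*For any prescribed upper bounds on $\delta$ and $\Delta$, no smaller bound holds in all dimensions.*

**Proof:** Assume that $r>0$ and $\bar x=0$. For $i,j\in J$, choose $\omega_{ij}\in\Omega_i$ with $\|\omega_{ij}-\omega_{ji}\|\le\delta$. Let $i,j,h$ be independent random indices with law $\lambda$. By symmetry and $\mathbf Eu_i=0$,
$$\begin{aligned}r\le\mathbf E\langle u_i,\omega_{ij}\rangle&=\tfrac12\mathbf E\langle u_i-u_j,\omega_{ij}-\omega_{ji}\rangle+\tfrac12\mathbf E\langle u_i-u_h,\omega_{ji}-\omega_{jh}\rangle\\&\le\tfrac12(\delta+\Delta)\,\mathbf E\|u_i-u_j\|_{p'}.\end{aligned}$$
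The operator $\varphi\mapsto\varphi(i)-\varphi(j)$ from $L_s(\lambda)$ to $L_s(\lambda\times\lambda)$ has norm at most $2$ for $s=1,\infty$ and at most $\sqrt2$ for $s=2$. By the Riesz–Thorin theorem, its norm for $s=p'$ is at most $2C_p$. Applying this to each coordinate and using Jensen's inequality gives $\mathbf E\|u_i-u_j\|_{p'}\le2C_p$. For $p=1$ this last bound is just the triangle inequality. The estimate follows.

For sharpness, we choose vectors $f_i$ and functionals $w_i$, $i=1,\ldots,N$, as follows.

- If $p\ge2$, take $f_i=e_i$ and $w_i=e_i-\frac1N(1,\ldots,1)$ in $\mathbb R^N$.
- If $p<2$, let $N$ be even. Work in $L_p$ of the uniform probability on $\{\sigma\in\{-1,1\}^N:\sum_j\sigma_j=0\}$, and take $f_i(\sigma)=w_i(\sigma)=\sigma_i$.

In both cases $\sum_iw_i=0$. As $N\to\infty$, we have $\|w_i\|\to1$, $\langle w_i,f_i\rangle\to1$ and $\langle w_i,f_j\rangle\to0$ for $j\ne i$, uniformly in the indices. The common distance $d=\|f_i-f_j\|$ tends to $1/C_p$. Given $\delta_0,\Delta_0\ge0$, the targets
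$$\Omega_i=\frac1d\operatorname{co}\{(\delta_0+\Delta_0)f_i+\Delta_0f_j:\ j\ne i\}$$
satisfy $\delta\le\delta_0$ and $\Delta\le\Delta_0$. Proposition 2.1(i) gives $r\ge C_p(\delta_0+\Delta_0)-o(1)$. $\square$

The "max" norm has Jung constant $1/2$, and for it $\Delta=2R$. The same rule would therefore predict $r\le\rho_2+R$. The true bound is larger, and it is not linear.

**Proposition 4.3.** *Let $X=\mathbb R^m$ with the "max" norm, and let $k\ge2$. Then*
$$r\le\rho_k+R+\min\{\rho_k,R\}.$$
*For any $k$ and any prescribed upper bounds on $\rho_k$ and $R$, no smaller bound holds in all dimensions.*

**Proof:** Let $c_i$ be a circumcenter of $\Omega_i$. Every target is within $R+2\rho_k$ of $c_1$, so $r\le R+2\rho_k$. The cubes with centers $c_i$ and radius $R+\rho_k$ meet in pairs, so they have a common point. This point is within $\rho_k+2R$ of every target. The estimate follows.

For sharpness, fix $\rho_0,R_0\ge0$ and put $t=\rho_0+R_0+\min\{\rho_0,R_0\}$. Let $X$ be the space of antisymmetric $N\times N$ matrices with the "max" norm, where $N>k$. In the definitions below, entries that are neither specified nor forced by antisymmetry are zero.

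For $i\in S$ and $|S|=k$, let $\omega_{S,i}$ have the entry $t$ at $(i,h)$, the entry $R_0$ at $(j,h)$, and the entry $\rho_0$ at $(i,j)$, for all $j\in S\setminus\{i\}$ and $h\notin S$. Put
$$\Omega_i=\operatorname{co}\{\omega_{S,i}:i\in S,\ |S|=k\}.$$
The matrix with entries $\rho_0+R_0$ at $(i,h)$, $h\ne i$, is within $R_0$ of each point of $\Omega_i$. Thus $R\le R_0$. The matrix with entries $(t+R_0)/2$ at $(j,h)$, $j\in S$, $h\notin S$, is within $\rho_0$ of $\omega_{S,i}$ for every $i\in S$. Thus $\rho_k\le\rho_0$.

The functionals $w_i(x)=\frac1{N-1}\sum_hx_{ih}$ have norm one and sum zero. Proposition 2.1(i) gives
$$r\ge\frac{(N-k)t+(k-1)\rho_0}{N-1},$$
which tends to $t$ as $N\to\infty$. $\square$

Theorems 3.1 and 4.1 settle the question of Section 1 for the Euclidean norm and for the class of all norms when the targets are measured by circumradius. Theorem 4.1 also settles it for diameters. The best Euclidean coefficient of $\Delta$ for $2<k<\ell-1$ remains open, and Example 3.6 shows that the regular family (3.5) does not always provide it.
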